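# Inadmissibility of non-adaptive sampling for signal estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which estimators of a signal in Gaussian noise can be improved, at every value of the signal at once, by spending the same energy adaptively. Outside an explicit family built from affine maps and orthogonal sign vectors, every estimator whose risk grows at most quadratically is strictly dominated by a two-stage procedure. For Bayes estimators this criterion is exact. In particular, in dimension three or more no non-adaptive procedure is both minimax and admissible.

## 1. Introduction

Adaptive sampling is known to help greatly for some signals and very little for others. Neither fact tells an experimenter, who does not know the signal, whether anything is lost by fixing the design in advance. We treat this question in the sense of admissibility, in every finite dimension.

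The non-adaptive benchmark is the model

$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with independent standard normal errors and quadratic loss. Within this model no Bayes estimator can be uniformly improved, and for $n\ge3$ the same is true of many minimax estimators [2, 16].

Haupt, Castro and Nowak [5] allowed the energy spent in (1) to be distributed sequentially. Ordin [10] showed that a version of their *Distilled Sensing* estimates strong non-negative signals with $n^{1-\beta}$ non-zero components, $\beta<1/3$, with risk $O(n^{1-2\beta})$. This gain is paid for elsewhere, since the risk of that procedure is unbounded on $\mathbb R^n$. Wei and Hero [17] bounded the average gain under a sparse prior. On the negative side, adaptation gains nothing under a Gaussian prior [7] and at most a logarithmic factor in the worst case over sparse signals [1]. Its use is also limited when the available measurements are incoherent with the signal [4].

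The closest uniform comparisons that we know concern other criteria. Imbens, Qin and Wager [6] proved that balanced trials with three or more arms are dominated in the large deviation exponent for selecting the best arm. Lane [8] obtained gains in conditional efficiency from designs driven by observed information. Adaptive allocation for shrinkage estimators is proposed in [12].

We prove that, with explicit exceptions, a single adaptive decision suffices to lower the exact risk of an estimator at every $\mu$. The improvement exists for Bayes estimators under spike-and-slab priors, and for all minimax estimators when $n\ge3$. The exceptions are not only the affine rules that come from Gaussian priors: coordinatewise Bayes shrinkage in a Hadamard basis cannot be improved either. To find all of them we show that an unimprovable estimator solves a system of differential equations, and we solve the system through the complex zeros of the marginal density.

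## 2. Adaptive scheme

Throughout, $n\ge2$. As in [5], a *procedure* consists of a finite number $k$ of experiments

$$y_{ij}=\sqrt{\phi_{ij}}\,\mu_i+\varepsilon_{ij},\qquad i\le n,\quad j\le k,\qquad \sum_{i,j}\phi_{ij}\le n,\tag{2}$$

followed by an estimate $\hat\mu$. The $\varepsilon_{ij}$ are independent standard normal variables. The energies $\phi_{ij}\ge0$ may depend on the preceding experiments and on auxiliary randomization. Put $t_i=\sum_j\phi_{ij}$, $x_i=\sum_j\sqrt{\phi_{ij}}\,y_{ij}$ and $T=\operatorname{diag}(t)$. The laws of the data are mutually absolutely continuous, with

$$d\mathsf P_\mu/d\mathsf P_0=\exp\{\langle\mu,x\rangle-\langle T\mu,\mu\rangle/2\}.\tag{3}$$

The risk is $R(\hat\mu,\mu)=\mathsf E_\mu\|\hat\mu-\mu\|^2$.

The word *estimator* is reserved for a function $\delta(y)$ in model (1), defined up to a null set. A procedure *improves* $\delta$ on $\Theta$ if its risk is strictly smaller at every point of $\Theta$. We call $\delta$ *admissible* if no procedure has risk at most $R(\delta,\cdot)$ on $\mathbb R^n$ with strict inequality somewhere. We assume that

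$$R(\delta,\mu)\le C(1+\|\mu\|^2),\qquad \mu\in\mathbb R^n.\tag{4}$$

This holds if $\delta$ has bounded risk or grows at most linearly.

For a non-zero measure $\pi$ put $\nu(d\mu)=e^{-\|\mu\|^2/2}\pi(d\mu)$ and

$$M(y)=\int e^{\langle\mu,y\rangle}\nu(d\mu),\qquad \delta_\pi=\nabla\log M,\qquad \Sigma=\nabla^2\log M,\tag{5}$$

provided $M$ is finite everywhere. The function $\delta_\pi$ determines $\pi$ up to a factor. If $\pi$ is a probability measure, $\delta_\pi$ is called a *Bayes estimator*. It then satisfies (4), because a convex function $\log M\le\|y\|^2/2$ has a gradient of at most linear growth.

Call a vector *flat* if all its entries are $\pm n^{-1/2}$. Call an estimator *exceptional* if

$$\delta(y)=a+Hy+\sum_{l=1}^m\eta_l(\langle u_l,y\rangle)\,u_l ,\tag{6}$$

where $a\in\mathbb R^n$, $m\ge0$, and

- $u_1,\dots,u_m$ are mutually orthogonal flat vectors;
- $\eta_1,\dots,\eta_m$ are smooth non-decreasing functions;
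- $H$ is symmetric and non-negative definite, $Hu_l=0$ for all $l$, and all rows of $H$ have the same length.

For odd $n$ one has $m\le1$, and $m=n$ requires a Hadamard matrix. The only adaptive design needed for the main result is the following. It depends on a small $\alpha>0$, a ball $B$ and an index $i_0$.

**Two-stage design**

**Step 1:** Give energy $1-\alpha$ to every coordinate. Let $x'$ be the current value of $x$.

**Step 2:** If $x'\notin B$, give energy $\alpha$ to every coordinate. If $x'\in B$, give $\alpha/2$ to every coordinate and the remaining $\alpha n/2$ to coordinate $i_0$.

**Theorem 2.1**
*(i) Let $\delta$ satisfy (4) and not be exceptional. Then there are a procedure with two experiments and a continuous function $h>0$ such that*

$$R(\hat\mu,\mu)\le R(\delta,\mu)-h(\mu)\qquad\text{for all }\mu\in\mathbb R^n .$$

*(ii) A Bayes estimator is admissible if and only if it is exceptional.*

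**Corollary 2.2**
*(a) For $n\ge3$ every minimax estimator can be improved on $\mathbb R^n$, and no non-adaptive procedure is both minimax and admissible. For $n=2$ the estimator $y$ is admissible.*

*(b) Let $n\ge3$, and let $\delta$ satisfy (4) and commute with all sign changes of the coordinates. Then $\delta$ is admissible if and only if $\delta(y)=cy$ with $0\le c<1$.*

*(c) Let $\Theta$ be a closed set of vectors with fewer than $n/2$ non-zero components. Every non-constant estimator satisfying (4) can be improved on $\Theta$.*

*(d) Let $\eta:\mathbb R\to\mathbb R$ grow at most linearly and not be almost everywhere affine. Then $(\eta(y_1),\dots,\eta(y_n))$ is improved on $\mathbb R^n$ by a procedure whose gain is at least $c(\eta,A)\,n$ whenever $\|\mu\|^2\le An$. Here $c(\eta,A)>0$ does not depend on $n$.*

By (d), a uniform gain need not be small. The polynomial gain of [10] can also be had without ever doing worse than $y$. Let $\Theta_n(r)$ be the class used there: non-negative vectors with at most $n^{1-\beta}$ non-zero components, each at least $r\sqrt{\log n}$. Every estimator has maximal risk at least $\lfloor n^{1-\beta}\rfloor$ on this class.

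**Theorem 2.3**
*Let $\beta\in(0,1)$ and $r^2>8\beta$. There is $K>0$ such that, for all $n$ large enough, some procedure with two experiments satisfies $R(\hat\mu,\mu)<n$ on $\mathbb R^n$ and $R(\hat\mu,\mu)\le Kn^{1-2\beta}$ on $\Theta_n(r)$.*

Section 3 shows that neither the exceptions nor condition (4) can be removed. Theorem 2.1 is proved in Section 4, and the other two statements in Section 5.

## 3. Optimal non-adaptive estimation

Suppose that $\delta_\pi$ is exceptional. Split $\mathbb R^n$ into orthogonal *blocks*: the lines $\mathbb Ru_l$, the range $F$ of $H$, and the remaining subspace $G$. By (6), the Laplace transform $M$ factorizes over the blocks. Hence $\nu$ and $\pi$ are product measures. The factor of $\nu$ on $F$ is Gaussian with covariance $H$, and the factor on $G$ is a point mass.

**Proposition 3.1**
*An exceptional Bayes estimator $\delta=\delta_\pi$ is admissible.*

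*Proof*
Let a procedure satisfy $R(\hat\mu,\cdot)\le R(\delta,\cdot)$. We may assume that it spends all its energy. For a block $V$, let $P_V$ be the orthogonal projector and $\pi_V$ the factor of $\pi$. Put

$$\Delta_V(\mu)=\mathsf E_\mu\|P_V(\hat\mu-\mu)\|^2-\mathsf E_\mu\|P_V(\delta(y)-\mu)\|^2 .$$

Then $\sum_V\Delta_V\le0$. We claim that for every $\mu^\circ\perp V$

$$\int\Delta_V(\mu^\circ+\theta)\,\pi_V(d\theta)\ge0,\quad\text{with equality only if }\Delta_V=0\text{ on all of }\mu^\circ+V.\tag{7}$$

For $V=G$ the constant $P_G\delta$ is the atom of $\pi_G$. Equality forces $P_G\hat\mu$ to equal this constant almost surely, so (7) holds.

For the other blocks, (3) gives

$$d\mathsf P_{\mu^\circ+\theta}/d\mathsf P_{\mu^\circ}=\exp\{\langle\theta,S\rangle-\langle J\theta,\theta\rangle/2\},\qquad S=P_V(x-T\mu^\circ),\quad J=P_VTP_V .$$

Suppose that $J$ is almost surely the identity of $V$. The likelihood ratio has mean one for every $\theta$, so $S\sim N(\theta,I)$ under $\mathsf P_{\mu^\circ+\theta}$. The posterior mean of $\theta$ is $P_V\delta(S)$. It is the unique minimizer of the Bayes risk, and it has the same risk as $P_V\delta(y)$ at every $\theta$. This gives (7). For a flat line $J=\sum_it_i/n=1$, so all these blocks are covered.

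For $V=F$ the posterior covariance is $(H^{-1}+J-I)^{-1}$, with inverses taken on $F$. The function $A\mapsto\operatorname{tr}A^{-1}$ is strictly convex on positive definite matrices. Hence, whenever $J\ne I$,

$$\operatorname{tr}(H^{-1}+J-I)^{-1}>\operatorname{tr}H-\sum_i(H^2)_{ii}(t_i-1)=\operatorname{tr}H .$$

The right-hand side is the Bayes risk of $P_F\delta$. So the inequality in (7) is strict unless $J=I$ almost surely, and the claim is proved.

We now prove, by induction on its size, that every set $\mathcal J$ of blocks has the following property. For arbitrary fixed components of $\mu$ in the blocks of $\mathcal J$, and $\pi$-almost all values of the other components, $\Delta_V(\mu)=0$ for all $V\in\mathcal J$.

The empty set has this property. Let $V\in\mathcal J$ and fix the components in $\mathcal J\setminus\{V\}$. Integrate $\sum_{V'}\Delta_{V'}\le0$ over all other components. The terms with $V'\in\mathcal J\setminus\{V\}$ vanish by induction, and the other integrals are non-negative by (7). So the integral of $\Delta_V$ is zero, and the equality case of (7) gives the property for $\mathcal J$. When $\mathcal J$ contains all blocks we obtain $R(\hat\mu,\cdot)=R(\delta,\cdot)$. $\square$

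**Proposition 3.2**
*There is an admissible estimator that is not exceptional and has risk $O(\|\mu\|^2\log^2\|\mu\|)$ as $\|\mu\|\to\infty$.*

*Proof*
Put $a_1=3$, $b_j=a_j\log a_j$ and $a_{j+1}=2b_j$. Let $\mu^{(j)}=b_je_{i(j)}$, where $e_{i(j)}$ runs cyclically through the standard basis. Set $\delta_0(y)=\mu^{(j)}$ for $a_j\le\|y\|<a_{j+1}$, and $\delta_0(y)=0$ for $\|y\|<3$. Then $\|\delta_0(y)\|\le\|y\|\log\|y\|$ for $\|y\|\ge3$, and $\delta_0(y)=\mu^{(j)}$ when $\|y-\mu^{(j)}\|<b_j-a_j$. So the risk has the stated growth, and

$$R(\delta_0,\mu^{(j)})\le\exp\{-(1-o(1))\,b_j^2/2\}.\tag{8}$$

By Fatou's lemma, the estimators whose risk nowhere exceeds that of $\delta_0$ form a closed convex subset of $L^2(\mathsf P_0)$. Let $\delta$ be its unique element of least norm.

Let a procedure have risk at most $R(\delta,\cdot)$. If $\mathsf P_0(t_i<1)>0$, then some event $\{t_i\le1-c,\ |x_i|\le N,\ \|\hat\mu\|\le N\}$ has $\mathsf P_0$-probability $p>0$. By (3), its probability under $be_i$ is at least $p\exp\{-Nb-(1-c)b^2/2\}$, contrary to (8). So $T=I$ almost surely, and $x\sim N(\mu,I)$ is sufficient. The estimator $\mathsf E(\hat\mu\mid x)$ is at least as good as $\hat\mu$, so it equals $\delta$ by minimality. Thus $\delta$ is admissible.

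Suppose that $\delta$ is exceptional. If $m\ge1$, then under $\mu^{(j)}$ the event $|\langle u_1,y\rangle|\le1$ has probability $\exp\{-(1+o(1))b_j^2/(2n)\}$, and the loss on it is large. This contradicts (8). If $m=0$, then $\delta$ is affine, and its risk cannot tend to zero along $\mu^{(j)}$. $\square$

## 4. Loss under two-stage sampling

*Proof of Theorem 2.1*
Part (ii) follows from part (i) and Proposition 3.1. Part (i) has three ingredients, which we treat separately. First, a gain on average can be converted into a gain at every point. Second, a gain on average exists unless all rows of the Jacobian of $\delta$ have equal length. Third, the latter property forces the form (6).

We shall use the bound

$$\|\delta_\pi(y)\|^2\le C_n\int_{\|z\|\le1}\|\delta_\pi(y+z)\|^2dz.\tag{9}$$

It follows from the monotonicity of $\nabla\log M$, which gives $\|\delta_\pi(y+z)\|\ge\|\delta_\pi(y)\|/2$ whenever the angle between $z$ and $\delta_\pi(y)$ is at most $60^\circ$.

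*Redistribution of the risk.*

The next statement adapts the arguments of Stein [14], Sacks [13] and Brown [2].

**Proposition 4.1**
*Let $\Theta\ne\emptyset$ be closed and let $\delta$ have finite risk. Let $g:\Theta\to\mathbb R$ be continuous, with $g\le0$ outside a compact set $\mathcal K\subseteq\Theta$. Then at least one of the following holds.*

*(a) $R(\delta',\cdot)+\lambda g\le R(\delta,\cdot)$ on $\Theta$ for some estimator $\delta'$ and some $\lambda>0$.*

*(b) $\delta=\delta_\pi$ for a measure $\pi$ on $\Theta$ with $\int g\,d\pi\ge0$.*

*Proof*
Suppose that (a) fails. Fix $\lambda\in(0,1]$ and $\mu_0\in\Theta$. The sets

$$\mathcal C_\mu=\{d\in L^2(\mathsf P_{\mu_0}):R(d,\mu)\le R(\delta,\mu)-\lambda g(\mu)\}$$

are convex and, by Fatou's lemma, closed. Hence they are weakly closed, and $\mathcal C_{\mu_0}$ is weakly compact. Their intersection is empty, so it is already empty over a finite set $\Theta_0\ni\mu_0$.

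The vectors in $\mathbb R^{\Theta_0}$ that majorize the risk of some estimator form a convex, upward closed set. It is closed by the same compactness. Separate it strictly from the point $R(\delta,\cdot)-\lambda g$. This gives a measure $\pi_\lambda$ on $\Theta_0$ whose minimal integrated risk exceeds $\int(R(\delta,\cdot)-\lambda g)\,d\pi_\lambda$. Let $M_\lambda$ and $\nu_\lambda$ correspond to $\pi_\lambda$ as in (5), and let $\varphi$ be the $N(0,I)$ density. The usual formula for the excess Bayes risk gives

$$0\le\int\|\delta-\delta_{\pi_\lambda}\|^2M_\lambda\,\varphi\,dy<\lambda\int g\,d\pi_\lambda\le\lambda\,\pi_\lambda(\mathcal K)\sup_{\mathcal K}|g| .\tag{10}$$

In particular $\pi_\lambda(\mathcal K)>0$, and we normalize so that $\pi_\lambda(\mathcal K)=1$. The functions $M_\lambda$ are then bounded below on each ball, uniformly in $\lambda$. So $\delta_{\pi_\lambda}\to\delta$ in $L^2_{\rm loc}$ as $\lambda\to0$.

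By (9), the gradients of $\log M_\lambda$ are uniformly bounded on balls, and hence so are the functions $M_\lambda/M_\lambda(0)$. Along a subsequence, the probability measures $\nu_\lambda/M_\lambda(0)$ therefore converge weakly to a probability measure $\nu$ on $\Theta$, and their Laplace transforms converge together with the gradients. Thus $\delta=\delta_\pi$ for $\pi=e^{\|\mu\|^2/2}\nu$. The function $ge^{\|\mu\|^2/2}$ is continuous and bounded above, so (10) yields $\int g\,d\pi\ge0$. $\square$

Take $g\ge0$ with compact support and not identically zero. If $\delta$ is not of the form $\delta_\pi$ with $\pi$ on $\Theta$, then (a) holds with $\delta'\ne\delta$. Consequently, on $\Theta$,

$$R\big((\delta+\delta')/2,\mu\big)\le R(\delta,\mu)-\tfrac14\mathsf E_\mu\min\{1,\|\delta-\delta'\|^2\}.\tag{11}$$

This is the complete class theorem of [2, 13]. With $\Theta=\mathbb R^n$ it proves part (i) for such $\delta$.

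From now on $\delta=\delta_\pi$. By (4) and (9),

$$\|\delta(y)\|\le C_1(1+\|y\|),\qquad M(y)\le e^{C(1+\|y\|^2)},\qquad\int e^{c_0\|\mu\|^2}\nu(d\mu)<\infty\tag{12}$$

for some $c_0>0$. The last bound is obtained by integrating $M$ against $N(0,2c_0I)$.

*A local change of the design.*

**Proposition 4.2**
*Suppose that the diagonal entries of $\Sigma(y_0)^2$ are not all equal for some $y_0$. Then there is a procedure with the two-stage design whose risk is $R(\delta,\cdot)+g-h_0$. Here $g$ and $h_0$ are continuous, $h_0>0$, $g\le0$ outside a compact set, and $\int g\,d\pi<0$.*

*Proof*
Choose $i_0$ and a closed ball $B$ around $y_0$ on which $n(\Sigma^2)_{i_0i_0}>\operatorname{tr}\Sigma^2$. For $t$ near $\mathbf 1=(1,\dots,1)$ put

$$M_t(x)=\int e^{\langle\mu,x\rangle-\langle T\mu,\mu\rangle/2}\pi(d\mu),\qquad \delta_t=\nabla\log M_t,\qquad \ell(t,x)=\sum_j\Big(\partial_j^2M_t-\frac{(\partial_jM_t)^2}{M_t}\Big).$$

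Thus $\ell(t,x)$ is the integral of $\|\delta_t(x)-\mu\|^2$ against the likelihood (3) and $\pi$. We have $M_t(x)\ge e^{-C(1+\|x\|)}$. By (12), the function $\ell$ and its derivatives of order at most three are therefore bounded by $e^{C(1+\|x\|^2)}$, uniformly for $t$ near $\mathbf 1$.

The operator $\mathcal D_i=\partial_{t_i}+\frac12\partial_{x_i}^2$ annihilates $M_t$ and its derivatives. If it annihilates $p$ and $q>0$, then $\mathcal D_i(p^2/q)=q\,(\partial_{x_i}(p/q))^2$. This gives a form of a known identity for the posterior variance (cf. [11]):

$$\mathcal D_i\ell(\mathbf 1,x)=-M(x)\,(\Sigma(x)^2)_{ii}.\tag{13}$$

Suppose that on the event $x'\in B$ the second experiment has energies $\alpha w_i$ and the estimate is $\delta_t(x)$. By (3), the loss on this event, integrated against $\pi$, equals $\mathsf E_0[\mathbb I\{x'\in B\}\Lambda_w(x')]$, where

$$\Lambda_w(x')=\mathsf E\,\ell\big(\mathbf 1+\alpha(w-\mathbf 1),\,x'+\xi\big),\qquad\xi\sim N(0,\alpha\operatorname{diag}w).$$

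For small $\alpha$ this is finite. The choice $w=\mathbf 1$ reproduces model (1) and the estimator $\delta$. The two-stage design has $w=\frac12\mathbf 1+\frac n2e_{i_0}$. By Taylor's formula and (13), uniformly on $B$,

$$\Lambda_w-\Lambda_{\mathbf 1}=\alpha\sum_i(w_i-1)\mathcal D_i\ell(\mathbf 1,\cdot)+O(\alpha^{3/2})=-\frac\alpha2M\big(n(\Sigma^2)_{i_0i_0}-\operatorname{tr}\Sigma^2\big)+O(\alpha^{3/2}).$$

Fix $\alpha<1/(2C_1)$ so small that this is negative on $B$. Use $\delta(x)$ when $x'\notin B$. The difference between the risk of this procedure and $R(\delta,\cdot)$ then has a negative integral against $\pi$.

It remains to protect distant signals. Let $\tilde\mu$ be the usual unbiased estimate from the second experiment alone. When $x'\in B$ and $\|\tilde\mu\|>N$, replace $\delta_t(x)$ by $\tilde\mu$. This raises the integrated risk by at most

$$\int\mathsf P_\mu(x'\in B)\ \mathsf E_\mu\big[\|\tilde\mu-\mu\|^2\,\mathbb I\{\|\tilde\mu\|>N\}\,\big|\,x'\in B\big]\,\pi(d\mu).$$

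The integral $\int\mathsf P_\mu(x'\in B)\,\pi(d\mu)=\mathsf E_0[\mathbb I\{x'\in B\}M_{(1-\alpha)\mathbf 1}(x')]$ is finite. So the increase tends to zero as $N\to\infty$, by dominated convergence. Fix $N$ for which the risk difference $g_0$ still satisfies $\int g_0\,d\pi<0$. The estimates involved grow at most linearly in the data, so $g_0$ is continuous.

Given any value $x'\in B$, the conditional risk of the new procedure is at most

$$2n/\alpha+(C_N+\|\mu\|)^2\,\mathsf P_\mu(\|\tilde\mu\|\le N\mid x'),$$

which is bounded in $\mu$. Under the uniform design the second experiment adds an $N(\alpha\mu,\alpha I)$ vector to $x'$. By (12), the conditional mean of $\|\delta(x)\|$ is then at most $\|\mu\|/2+C$. So the conditional risk of $\delta$ tends to infinity with $\|\mu\|$, uniformly in $x'\in B$.

Hence $g_0(\mu)\le-\mathsf P_\mu(x'\in B)$ outside a compact set. Take $h_0(\mu)=c\,\mathsf P_\mu(x'\in B)$ with $c>0$ small, and $g=g_0+h_0$. $\square$

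*Estimators with rows of equal length.*

**Proposition 4.3**
*Suppose that (12) holds and that*

$$(\Sigma(y)^2)_{11}=\dots=(\Sigma(y)^2)_{nn}\qquad\text{for all }y\in\mathbb R^n.\tag{14}$$

*Then $\delta_\pi$ is exceptional.*

*Proof*
The function $M$ is entire on $\mathbb C^n$, and $|M(z)|\le e^{C(1+\|z\|^2)}$. Its zero set $Z$ does not meet $\mathbb R^n$. By analytic continuation, (14) holds on $\mathbb C^n\setminus Z$. Write $\xi\cdot z=\sum_i\xi_iz_i$. We use the basic local theory of analytic sets (see [3]).

*Step 1: the normals of $Z$.* Near a smooth point of $Z$, the function $M$ is $p^e$ times a zero-free function, where $e\ge1$ and $\xi=\nabla p\ne0$. As we approach $Z$ we have $p^2\Sigma\to-e\,\xi\xi^{\top}$, and so

$$p^4(\Sigma^2)_{ii}\to e^2\xi_i^2\,(\xi\cdot\xi).$$

By (14), either $\xi\cdot\xi=0$ or $\xi$ is proportional to a flat vector. These are disjoint closed conditions on the direction of $\xi$, and the second allows only finitely many directions. The irreducible components of $Z$ are the closures of the connected components of its smooth part. Hence each component $W$ is either a hyperplane $\{u\cdot z=c\}$ with $u$ flat, or has $\xi\cdot\xi=0$ at all its smooth points.

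*Step 2: the second case is impossible.* The function

$$\Psi(z)=\sqrt{1+\|\operatorname{Re}z\|^2}+2\|\operatorname{Im}z\|$$

attains its minimum over the closed set $W$ at some point $z^0$. Since $\operatorname{Im}z^0\ne0$, it is smooth near $z^0$. Its differential there is $z\mapsto\operatorname{Re}(\xi^0\cdot z)$, where

$$\xi^0=\frac{\operatorname{Re}z^0}{\sqrt{1+\|\operatorname{Re}z^0\|^2}}-2\sqrt{-1}\,\frac{\operatorname{Im}z^0}{\|\operatorname{Im}z^0\|},\qquad\operatorname{Re}(\xi^0\cdot\xi^0)<-3 .$$

It is enough to show that $\xi^0$ is a limit of normals at smooth points of $W$. This needs an argument because $z^0$ may be singular.

Choose complex affine coordinates $(v,\zeta)\in\mathbb C^{n-1}\times\mathbb C$ centred at $z^0$, with $\zeta=\xi^0\cdot(z-z^0)$. By minimality, near the origin,

$$\operatorname{Re}\zeta\ge-C(\|v\|^2+|\zeta|^2)\qquad\text{on }W.\tag{15}$$

So $W$ does not contain the $\zeta$-axis. By the Weierstrass preparation theorem, it is locally the zero set of a polynomial $\zeta^d+\sum_{j=1}^dA_j(v)\zeta^{d-j}$, with $A_j(0)=0$ and a discriminant that is not identically zero.

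Over a line $\mathbb Cv_0$, every root that is not identically zero has a Puiseux parametrization

$$v=\sigma^qv_0,\qquad\zeta=c\sigma^{q'}+o(|\sigma|^{q'}),\qquad c\ne0,\quad q'\ge1,$$

with $\sigma$ in a disc. Choosing the argument of $\sigma$ so that $c\sigma^{q'}<0$, we see from (15) that $q'\ge2q$. Thus $A_j$ vanishes to order at least $2j$ on every line through the origin. It follows that $|A_j(v)|\le C\|v\|^{2j}$, so all roots satisfy $|\zeta|\le C\|v\|^2$.

Now take $v_0\ne0$ at which the lowest homogeneous part of the discriminant is non-zero. For some $c>0$ and all small $\tau>0$, the discriminant has no zeros in the ball with centre $\tau v_0$ and radius $c\tau$. On this ball any root is a holomorphic function $f$ with $|f|\le C\tau^2$, and its graph consists of smooth points of $W$. Cauchy's estimate gives $\nabla f(\tau v_0)=O(\tau)$. The tangent hyperplanes at these points therefore converge to $\{\zeta=0\}$, and the normal directions converge to $\xi^0$. This gives $\xi^0\cdot\xi^0=0$, a contradiction.

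*Step 3: factorization.* Thus $Z$ is a locally finite union of hyperplanes $\{u\cdot z=c\}$. Here $u$ runs over a finite, possibly empty, set $U$ of pairwise non-proportional flat vectors. For $u\in U$, list the corresponding constants $c$, each as many times as the order of $M$ along its hyperplane. With these multiplicities they are among the zeros of $\tau\mapsto M(\tau u)$, an entire function of order at most two. So their canonical product $\Pi_u$ also has order at most two.

The quotient $M(z)/\prod_{u\in U}\Pi_u(u\cdot z)$ is entire and has no zeros, so it equals $e^{Q(z)}$. As in the proof of Cramér's theorem on normal components, Hadamard's factorization theorem shows that $Q$ is a polynomial of degree at most two on each complex line through the origin. Hence $Q$ is itself such a polynomial, and

$$\Sigma(z)=H_0+\sum_{u\in U}\kappa_u(u\cdot z)\,uu^{\top},\qquad\kappa_u=(\log\Pi_u)'' .\tag{16}$$

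Here $H_0$ is a constant symmetric matrix, and each $\kappa_u$ has at least one pole.

*Step 4: orthogonality.* Fix $u\in U$ and a hyperplane $L=\{u\cdot z=c\}$, where $c$ is a pole of $\kappa_u$. Write $\Sigma=\kappa_uuu^\top+\Gamma$. The matrix $\Gamma$ is holomorphic near a generic point of $L$, and

$$(\Sigma^2)_{ii}=\kappa_u^2/n+2\kappa_u\,u_i(\Gamma u)_i+(\Gamma^2)_{ii}.$$

By (14), $u_i(\Gamma u)_i$ does not depend on $i$ on $L$. Since $1/u_i=nu_i$, the vector $\Gamma u$ is proportional to $u$. With $P$ the projector onto $u^\perp$, this reads

$$PH_0u+\sum_{u'\in U\setminus\{u\}}\kappa_{u'}(u'\cdot z)\,(u\cdot u')\,Pu'=0\qquad\text{on }L.\tag{17}$$

No three vectors of $U$ are linearly dependent. Indeed, the entries of a real combination $bu+b'u'$ take both absolute values $|b+b'|/\sqrt n$ and $|b-b'|/\sqrt n$, and these agree only if $bb'=0$. So the vectors $Pu'$ are non-zero and pairwise non-proportional. The functions $\kappa_{u'}(u'\cdot z)$ therefore have their poles on distinct hyperplanes of $L$, and these poles cannot cancel in (17). Hence $u\cdot u'=0$ for all $u'\ne u$, and then $PH_0u=0$.

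Thus $U=\{u_1,\dots,u_m\}$ is an orthonormal system of eigenvectors of $H_0$. On $\mathbb R^n$, formula (16) becomes

$$\Sigma(y)=H+\sum_l\eta_l'(\langle u_l,y\rangle)\,u_lu_l^\top,\qquad Hu_l=0 .$$

Since $\Sigma(y)$ is a covariance matrix, $H$ is real and non-negative definite, and $\eta_l'\ge0$. By (14), $H^2$ has a constant diagonal. Integration gives (6). $\square$

*Combining the three parts.*

Let $\delta=\delta_\pi$ not be exceptional. By Proposition 4.3, Proposition 4.2 applies. For its function $g$, alternative (b) of Proposition 4.1 with $\Theta=\mathbb R^n$ is impossible, because $\delta$ determines $\pi$ up to a factor. So $R(\delta',\cdot)+\lambda g\le R(\delta,\cdot)$ for some $\delta'$ and $\lambda>0$.

With probability $\lambda/(1+\lambda)$ run the procedure of Proposition 4.2. Otherwise use model (1) and $\delta'$. The risk is

$$\frac{R(\delta',\cdot)+\lambda\big(R(\delta,\cdot)+g-h_0\big)}{1+\lambda}\le R(\delta,\cdot)-\frac{\lambda}{1+\lambda}\,h_0 .$$

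This proves the theorem. $\square$

## 5. Minimax and sparse estimation

*Proof of Corollary 2.2*
(a) The risk of an exceptional estimator is a sum of functions of the separate blocks. If the estimator is minimax, it is therefore minimax on each block. In dimension one the only minimax estimator is $y$ [9], and in any dimension the only affine minimax estimator is $y$. So the estimator is $y$, which the James–Stein estimator improves for $n\ge3$. All other minimax estimators are improved by Theorem 2.1.

If the energies do not depend on the data, Gaussian priors of growing variance show that the maximal risk is at least $\mathsf E\sum_i1/t_i$. This exceeds $n$ unless $T=I$ almost surely, and in that case sufficiency reduces the procedure to an estimator.

For $n=2$, suppose that $R(\hat\mu,\cdot)\le2$. Such a risk is continuous, by (3) and dominated convergence. We use the van Trees argument. For smooth compactly supported $f$, put $Y=x-T\mu+2\nabla f/f$. Integrate the inequality $\|\hat\mu-\mu\|^2\ge2\langle\hat\mu-\mu,Y\rangle-\|Y\|^2$ against $f(\mu)^2d\mu\,d\mathsf P_\mu$. Integration by parts in $\mu$, together with $\mathsf E_\mu(x-T\mu)=0$ and $\mathsf E_\mu\|x-T\mu\|^2\le2$, gives

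$$\int\big(2-R(\hat\mu,\mu)\big)f^2\,d\mu\le4\int\|\nabla f\|^2d\mu .$$

In the plane, the right-hand side can be made arbitrarily small with $f=1$ on any given disc. So the risk is identically $2$.

(b) Let $\delta$ be admissible, and hence exceptional. Move all affine $\eta_l$ into $a+Hy$. The differences of the Jacobians of $\delta$ at two points then span the same space as the matrices $u_lu_l^\top$. The only rank one matrices in this space are multiples of a single $u_lu_l^\top$. So sign changes permute the lines $\mathbb Ru_l$.

Changing one sign in a flat vector $u$ gives a vector whose inner product with $u$ is $1-2/n\notin\{0,\pm1\}$. Hence $m=0$. Symmetry now gives $a=0$ and a diagonal $H$, so $H=cI$. For $c\ge1$ this estimator is inadmissible already in model (1). For $c<1$ Proposition 3.1 applies.

(c) Suppose that $\delta$ cannot be improved on $\Theta$. By (11), $\delta=\delta_\pi$ with $\pi$ on $\Theta$, and by Theorem 2.1 it is exceptional. So $\pi$ has the product form described in Section 3. If $H\ne0$, then no row of $H$ vanishes, and $F$ contains a vector without zero entries. Hence, unless $\pi$ is a point mass, its support contains two points that differ in every coordinate. The set $\Theta$ contains no such pair.

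(d) For $n=2$ the estimator is not exceptional, since rows of equal length in its Jacobian would mean $|\eta'(y_1)|\equiv|\eta'(y_2)|$. Let $h$ be given by Theorem 2.1. For general $n$, apply this procedure independently to $\lfloor n/2\rfloor$ pairs of coordinates, and treat any remaining coordinate as in (1). The gain is at least $\sum_ih(\mu_{2i-1},\mu_{2i})$. If $\|\mu\|^2\le An$, then at least $n/6$ of the pairs lie in the disc of radius $\sqrt{6A}$, where $h$ is bounded below. $\square$

*Proof of Theorem 2.3*
Put $s=\lfloor n^{1-\beta}\rfloor$, and let $D(v)$ be the distance from $v$ to the set of vectors with at most $s$ non-zero entries. Let $\bar y$ be $y$ with its entries clipped at the $(2s+1)$-th largest absolute value. Stein [15] showed that the estimator

$$\delta^*(y)=y-(n-2s-2)\,\bar y/\|\bar y\|^2$$

has risk $n-(n-2s-2)^2\,\mathsf E_\mu\|\bar y\|^{-2}$. We have $\|\bar y\|^2\le2D(y)^2$ and $\mathsf E_\mu D(y)^2\le n+D(\mu)^2$. By Jensen's inequality,

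$$R(\delta^*,\mu)\le n-\frac{(n-2s-2)^2}{2(n+D(\mu)^2)} .\tag{18}$$

Choose $\gamma<1$ with $\gamma r^2>8\beta$. Give energy $\gamma$ to each coordinate, obtaining $y'\sim N(\mu,I/\gamma)$. Let $E=\{D(y')^2\le n/\gamma+n/20\}$.

Outside $E$, complete the design to (1) and use $\delta^*$. On $E$, spread the remaining energy evenly over the set $\mathcal I$ of the $2s$ largest $|y_i'|$. Estimate these coordinates without bias from the second experiment, and estimate the others by zero. On $E$ the conditional risk is

$$\rho=\sum_{i\notin\mathcal I}\mu_i^2+\frac{4s^2}{(1-\gamma)n}.$$

*Arbitrary signals.* Match those of the $s$ largest $|\mu_i|$ that lie outside $\mathcal I$ with distinct indices of $\mathcal I$ that are not among the $s$ largest. This gives

$$\Big(\sum_{i\notin\mathcal I}\mu_i^2\Big)^{1/2}\le D(\mu)+2\sqrt s\,\max_i|y_i'-\mu_i| .$$

Hence $(\mathsf E_\mu\rho^2)^{1/2}\le2D(\mu)^2+o(n)$, and

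$$R(\hat\mu,\mu)\le R(\delta^*,\mu)+\big(2D(\mu)^2+o(n)\big)\,\mathsf P_\mu(E)^{1/2}.\tag{19}$$

If $D(\mu)^2\le n/10$, then by (18) this is less than $0.8n$ for large $n$.

Let $D(\mu)^2>n/10$. For any set $A$ of $n-s$ indices, the mean of $\sum_{i\in A}(y_i')^2$ exceeds the threshold in $E$ by at least $\frac13\sum_{i\in A}\mu_i^2$, for large $n$. Gaussian and chi-square tail bounds, summed over the $e^{o(n)}$ choices of $A$, give $\mathsf P_\mu(E)\le e^{-cD(\mu)^2}$. For large $n$ the last term of (19) is then smaller than the gain in (18), uniformly in $\mu$.

*Signals in $\Theta_n(r)$.* Here the complement of $E$ has probability at most $e^{-cn}$. If $\|\bar y\|\le v$, then at least five coordinates of $y$ lie in $[-v,v]$, which has probability at most $(nv)^5$. So the loss of $\delta^*$ has a second moment bounded by a polynomial in $n$, and the complement of $E$ contributes an exponentially small amount to the risk.

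Let $\mu_i\ne0$ and put $p=e^{-\gamma\mu_i^2/8}\le n^{-\gamma r^2/8}$. If $i\notin\mathcal I$, then either $|y_i'|\le\mu_i/2$, or at least $s$ zero components have $|y_j'|>\mu_i/2$. For large $n$, therefore,

$$\mathsf P_\mu(i\notin\mathcal I)\le p+(enp/s)^s\le2p,\qquad\mu_i^2\,\mathsf P_\mu(i\notin\mathcal I)\le n^{-\beta}.$$

It follows that $\mathsf E_\mu\rho\le\big(1+4/(1-\gamma)\big)n^{1-2\beta}$. $\square$

## 6. Concluding remarks

Under condition (4), the uniform design can be admissible only together with an estimator of the form (6). For proper priors the description is complete. If arbitrary linear measurements are allowed under the same energy budget, Theorem 2.1 applies in every orthonormal basis. The Jacobian of an admissible estimator satisfying (4) is then scalar, and only maps of the form $a+cy$ remain.

Two questions are left open. We have not decided whether every exceptional estimator that comes from an improper prior, and is admissible within model (1), stays admissible under adaptive sampling. Also, the estimator $\delta'$ in Section 4 is obtained by separation, so the proof of Theorem 2.1 does not give the size of the gain $h$. Explicit improvements of the Bayes estimators used in practice would be of interest.
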